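\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\acro}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\Ef}{\mathcal{E}}
\newcommand{\dep}{\rhd}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nx}{\bigcirc}

\begin{document}
\title{Completeness and Non-Axiomatisability Results for Epistemic
Coalition Logic with Interaction Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  {\AA}gotnes and Alechina asked for complete axiomatisations of
  epistemic coalition logic under principles such as ``$i$ can
  communicate her knowledge to $j$''. We study the frames validating
  any set of schemes $X\phi \to [G]Y\phi$ and $[G]\phi \to Y\phi$,
  where $X$ is individual, distributed or common knowledge, and $Y$
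  may also be mutual knowledge (everybody knows). For a fixed set of
  agents, each of these logics is decidable in exponential time, and
  has a finite complete axiomatisation once finitely many dependence
  atoms are added to the language. The restriction on $X$ cannot be
  dropped. For a group $G$ of at least 26 agents, the frames of the
  single scheme $E_G\phi \to [G]E_G\phi$ have a $\Pi^1_1$-hard logic in
  the language with common knowledge, so no recursive axiomatisation
  exists.
\end{abstract}

\section{Introduction}

Coalition Logic \cite{pauly} and Alternating-time Temporal Logic
\cite{ahk} describe what groups of agents can enforce. Since ability
often depends on information, both have been extended with operators
for individual knowledge ($K_i$) and for mutual, common and distributed
knowledge ($E_G$, $C_G$, $D_G$) \cite{hw}. {\AA}gotnes and Alechina
\cite{aa11} proved that the axioms for ability and the axioms for
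knowledge are together complete for epistemic coalition logic. In their
models, no condition relates the two notions.

The reason for combining the notions, however, is to relate them. With
$[G]\phi$ meaning that $G$ can enforce $\phi$ in one step, the
motivating examples of \cite{aa11}, taken from \cite{hw}, are:
\begin{itemize}
\item $K_i\phi \to [i]K_j\phi$: whatever $i$ knows, she can pass on to $j$;
\item $C_G\phi \to [G]\psi$: common knowledge gives an ability;
\item $[G]\psi \to D_G\phi$: an ability requires distributed knowledge;
\item $D_G\phi \to [G]E_G\phi$: the members of $G$ can pool what they know.
\end{itemize}
That paper ends by asking for complete axiomatisations under conditions
of this kind. The difficulty is that the same formula is evaluated
before and after a move. As a scheme, such a principle confines the
outcomes of an action to a present information cell, and forces
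inclusions between cells there. Joint actions then intersect these
cells. The usual filtration and unravelling arguments do not keep track
of this.

In this paper we answer the question for \emph{sufficiency principles}
$X\phi \to [G]Y\phi$ and \emph{necessity principles} $[G]\phi \to
Y\phi$, read as conditions on frames. The answer depends on the kind of
knowledge allowed as the precondition $X$.
\begin{itemize}
\item Adding the principles to the system of \cite{aa11} is not enough.
  Two instances of the first example give a system that is complete for
  no class of frames (Proposition~\ref{prop:naive}).
\item Suppose every precondition is individual, distributed or common
  knowledge. Then any combination of principles has a finite complete
  axiomatisation in a language with finitely many extra atoms, which
  compare information cells. For a fixed set of agents, validity is
  decidable in exponential time (Corollaries~\ref{cor:complete}
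  and~\ref{cor:exp}).
\item With mutual knowledge as a precondition, there may be no
  axiomatisation at all. The scheme $E_G\phi \to [G]E_G\phi$ only says
  that $G$ can preserve what all its members know. For $|G| \ge 26$,
  validity on its frames is $\Pi^1_1$-hard, already with common
  knowledge and without distributed knowledge (Theorem~\ref{th:hard}).
\end{itemize}
The positive result covers the first and fourth examples as schemes.
The second and third are inconsistent if $\phi$ and $\psi$ vary
independently. We cover them for any finite list of particular
formulas, and also as schemes with $\psi=\phi$ (for the second, with
$\psi = Y\phi$ as well). The scheme in the negative result is a
weakening of the fourth example. Its analogues for $D_G$ and $C_G$ fall
under the positive result.

The journal version \cite{aa19} of \cite{aa11} determines the
complexity of the logics without interaction, and studies axioms saying
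that agents know their own abilities. Logics of knowing how, such as
\cite{nt}, put the interaction into a new modality. The work closest to
our completeness proof is that of Baltag and van Benthem on local
dependence \cite{bvb}, and of Baltag and Smets on comparative knowledge
\cite{bs}. Our extra atoms, the axioms I1 and I4, and the tree-like step
of our model construction are adapted from there. We additionally need
atoms that compare common knowledge cells, an axiom for joint actions,
and a construction that closes cycles. Halpern and Vardi \cite{hv}
proved $\Pi^1_1$-hardness for common knowledge under perfect recall or
no learning. Their result uses temporal operators that look arbitrarily
far ahead, while ours uses only the one-step operator.

Section~\ref{sec:back} fixes the definitions. Section~\ref{sec:pos}
proves completeness and decidability, and Section~\ref{sec:neg} proves
non-axiomatisability. Section~\ref{sec:concl} lists what remains open.

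\section{Background}
\label{sec:back}

\subsection{Coalition Logic}

Fix a countably infinite set of atoms and a finite non-empty set $N$ of
agents. We often write $i$ for $\{i\}$. An \emph{effectivity function}
on a set $S$ gives each coalition $G \subseteq N$ a family $\Ef(G)$ of
subsets of $S$. It is \emph{truly playable} \cite{pauly,gjt} if:
\begin{description}
\item[E1] $\emptyset \notin \Ef(G)$;
\item[E2] $S \in \Ef(G)$;
\item[E3] if $S \setminus Z \notin \Ef(\emptyset)$ then $Z \in \Ef(N)$;
\item[E4] $\Ef(G)$ is closed under supersets;
\item[E5] if $Z \in \Ef(G)$, $Z' \in \Ef(G')$ and $G \cap G' =
  \emptyset$, then $Z \cap Z' \in \Ef(G \cup G')$;
\item[E6] $\Ef(\emptyset)$ has a minimal element.
\end{description}
By E5 and E6, $\Ef(\emptyset)$ has a least element, the non-empty set
of \emph{possible outcomes}. By E1, E3 and E5, $\Ef(N)$ consists of the
sets that contain a possible outcome. By E2 and E5, $\Ef(G) \subseteq
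\Ef(G')$ when $G \subseteq G'$.

\subsection{Adding Knowledge Operators}

The language \acro{CLCD} is given by
\[\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid [G]\phi \mid
D_H\phi \mid C_H\phi,\]
where $G,H \subseteq N$ and $H \neq \emptyset$. We identify $K_i$ with
$D_{\{i\}}$ and put $E_H\phi = \bigwedge_{i\in H}K_i\phi$. The language
\acro{CLC} allows $D_H$ only for singletons $H$.

A \emph{frame} consists of a non-empty set $S$ of states, an equivalence
relation $\sim_i$ for each agent, and a truly playable effectivity
function $\Ef(s)$ for each state. A \emph{model} adds a valuation. The
formula $[G]\phi$ is true at $s$ iff the truth set of $\phi$ is in
$\Ef(s)(G)$. The operator $D_H$ is the box of $\bigcap_{i\in H}\sim_i$,
and $C_H$ is the box of the transitive closure of $\bigcup_{i\in
H}\sim_i$.

Figure~\ref{fig:clcd} recalls the system of \cite{aa11}. We use some
standard consequences \cite{pauly,fhmv}: all $D_H$ and $C_H$ are normal
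S5 modalities, and $\vdash \phi\to\psi$ implies $\vdash [G]\phi \to
[G']\psi$ whenever $G \subseteq G'$.

\begin{figure}[h]
\begin{description}
\item[Prop] Propositional tautologies and modus ponens
\item[G1, G2] $\neg[G]\bot$, \quad $[G]\top$
\item[G3] $\neg[\emptyset]\neg\phi \to [N]\phi$
\item[G4] $[G](\phi\wedge\psi) \to [G]\psi$
\item[G5] $[G]\phi \wedge [G']\psi \to [G\cup G'](\phi\wedge\psi)$, if
  $G\cap G'=\emptyset$
\item[RG] From $\phi\leftrightarrow\psi$ infer $[G]\phi\leftrightarrow[G]\psi$
\item[D] The S5 axioms and necessitation for each $D_H$, and
  $D_H\phi\to D_{H'}\phi$ if $H\subseteq H'$
\item[C] $C_H\phi \to E_H(\phi\wedge C_H\phi)$
\item[RC] From $\phi\to E_H(\phi\wedge\psi)$ infer $\phi\to C_H\psi$
\end{description}
\caption{The system $CLCD$.}
\label{fig:clcd}
\end{figure}

\subsection{Adding Interaction Principles}

A \emph{mode} is one of the operators $D_H$, $C_H$ and $I$, where $I\phi$
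is just $\phi$. Each mode $X$ is the box of an equivalence relation, and
$X[s]$ denotes the class of $s$. An \emph{attitude} $Y$ is a non-empty
set of modes, with $Y\phi = \bigwedge_{X\in Y}X\phi$ and $Y[s] =
\bigcup_{X\in Y}X[s]$. Every mode counts as an attitude, and so does
$E_H$.

A \emph{sufficiency principle} is a scheme $X\phi\to[G]Y\phi$, and a
\emph{necessity principle} is a scheme $[G]\phi\to Y\phi$, where $X$ and
$Y$ are attitudes. The groups occurring in $X$ and $Y$ need not be
related to $G$. For a set $\Sigma$ of schemes, a \emph{$\Sigma$-frame} is
a frame on which they are all valid. A set of principles is
\emph{introspective} if the precondition $X$ of each of its sufficiency
principles is a single mode.

\begin{lemma}\label{lem:corr}
  A frame validates $X\phi\to[G]Y\phi$ iff $\{t : Y[t]\subseteq X[s]\}
  \in \Ef(s)(G)$ for all $s$. It validates $[G]\phi\to Y\phi$ iff, for
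  all $s$, every member of $\Ef(s)(G)$ includes $Y[s]$.
\end{lemma}
\begin{proof}
  The least truth set of $\phi$ that makes $X\phi$ true at $s$ is $X[s]$,
  so the first claim follows from E4. The second restates the truth
  definition.
\end{proof}

For example, $K_i\phi\to[i]K_j\phi$ says that $i$ can steer into a
$j$-class contained in her own class. The scheme $D_G\phi\to[G]E_G\phi$
forces all members of $G$ to have the same relation, which is a form of
Fitch's paradox \cite{fitch}. The scheme $E_G\phi\to[G]E_G\phi$ does not
constrain the relations alone, since it holds whenever each state is its
own only outcome.

\section{Completeness with Introspective Preconditions}
\label{sec:pos}

We first show that new axioms are needed. We then give them, and prove
completeness and decidability together.

\begin{proposition}\label{prop:naive}
  Let $1,2,3 \in N$. The extension of $CLCD$ by the schemes
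  $K_1\phi\to[1]K_3\phi$ and $K_2\phi\to[2]K_3\phi$ is not sound and
  complete for any class of frames.
\end{proposition}
\begin{proof}
  By Lemma~\ref{lem:corr} and E5, every frame for the system validates
  $D_{\{1,2\}}p\to[\{1,2\}]K_3p$. This formula is not derivable. Take two
  states, with $p$ true at just one of them. Interpret all $K_i$ and $C_H$
  by the universal relation. Interpret $[G]\phi$, and $D_H\phi$ for
  $|H|\ge2$, as $\phi$. All axioms are true at both states, and the rules
  preserve this. The formula fails at the $p$-state.
\end{proof}

\subsection{The Axiomatisation}

Let $J = N \cup \{c_H : \emptyset\ne H\subseteq N\}\cup\{o\}$ be the set
of \emph{indices}. In a frame, $\sim_{c_H}$ is the relation of $C_H$ and
$\sim_o$ is equality. For $A\subseteq J$, write $s\sim_A t$ if $s\sim_k t$
for all $k\in A$. Put $|D_H|=H$, $|C_H|=\{c_H\}$ and $|I|=\{o\}$, so that
each mode $X$ is the box of $\sim_{|X|}$.

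The language $\acro{CLCD}^+$ adds a \emph{dependence atom} $A\dep k$ for
each non-empty $A\subseteq J$ and each $k\in J$, with
\[M,s\models A\dep k \quad\text{iff}\quad \text{for all } t,\
s\sim_A t \text{ implies } s\sim_k t.\]
We write $A\dep B$ for $\bigwedge_{k\in B}(A\dep k)$.

The \emph{basic $B$-formulas} are the formulas $X\psi$, for modes with
$|X|\subseteq B$, and the atoms $A\dep k$ with $A\subseteq B$. If $o\in B$,
every formula is basic. A \emph{$B$-formula} is a possibly empty
conjunction of basic $B$-formulas and their negations. States related by
$\sim_B$ satisfy the same $B$-formulas.

Fix an introspective set $\Sigma$ and a finite set $\Gamma$ of particular
formulas. A \emph{$(\Sigma,\Gamma)$-model} is a model on a $\Sigma$-frame
in which $\Gamma$ is true everywhere. We make two adjustments that do not
change the class of frames. First, we replace $[N]\phi\to Y\phi$ by
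$I\phi\to[\emptyset]Y\phi$. Both say that $Y[s]=\{s\}$ and that $s$ is its
own only outcome. Second, we split each remaining necessity principle
into principles whose conclusions are single modes.

For a sufficiency principle $\pi\in\Sigma$, written
$X_\pi\phi\to[G_\pi]Y_\pi\phi$, let
\[\delta_\pi=\bigwedge_{X\in Y_\pi}\bigl(|X|\dep|X_\pi|\bigr),\qquad
Z_\pi(s)=\{t\in X_\pi[s] : t\models\delta_\pi\}.\]
Since $X_\pi[s]$ is an equivalence class and $t \in Y_\pi[t]$, we have
$Z_\pi(s)=\{t: Y_\pi[t]\subseteq X_\pi[s]\}$. So $\pi$ is valid iff
$Z_\pi(s)\in\Ef(s)(G_\pi)$ for all $s$. This is where introspection is
used.

The system $CLCD(\Sigma,\Gamma)$ is given in Figure~\ref{fig:int}. Modes
are S5 modalities, so in a $B$-formula the conjuncts belonging to one mode
$X$ can be merged into a single conjunct $X\psi$. Hence I4 and I5 amount
to finitely many ordinary schemes.

\begin{figure}[h]
\begin{description}
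\item[Base] $CLCD$ over $\acro{CLCD}^+$, the formulas in $\Gamma$, and
  the necessity principles in $\Sigma$
\item[I1] $A\dep A$, \quad $(A\dep B)\wedge(B\dep k)\to(A\dep k)$
\item[I2] $o\dep J$, \quad $i\dep c_H$ if $i\in H$
\item[I3] $C_H\bigwedge_{i\in H}(i\dep k)\to(c_H\dep k)$
\item[I4] $(|X|\dep B)\wedge\beta\to X\beta$, if $X$ is a mode and
  $\beta$ is a $B$-formula
\item[I5] $\bigl(\bigcup_{\pi\in P}|X_\pi|\dep B\bigr)\wedge\beta\to
  \bigl[\bigcup_{\pi\in P}G_\pi\bigr]\bigl(\beta\wedge\bigwedge_{\pi\in
  P}\delta_\pi\bigr)$, if $\beta$ is a $B$-formula and $P \subseteq \Sigma$
  is a non-empty set of sufficiency principles with pairwise disjoint
  coalitions
\item[I6] $(|X|\dep|X_\pi|)\wedge\delta_\pi$, if $\Sigma$ contains $\pi$
  and $[G]\phi\to X\phi$, and $G_\pi\subseteq G$
\end{description}
\caption{The system $CLCD(\Sigma,\Gamma)$.}
\label{fig:int}
\end{figure}

\begin{lemma}[Soundness]\label{lem:sound}
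  Every theorem of $CLCD(\Sigma,\Gamma)$ is true throughout every
  $(\Sigma,\Gamma)$-model.
\end{lemma}
\begin{proof}
  The base axioms hold, and the rules preserve truth throughout a model.
  I1 and I2 are immediate. I3 follows by induction along a path, and I4
  from the invariance of $B$-formulas.

  For I5, condition E5 puts $\bigcap_{\pi\in P}Z_\pi(s)$ in
  $\Ef(s)(\bigcup_{\pi \in P} G_\pi)$. If the antecedent holds at $s$, every
  state of this set is $\sim_B$-related to $s$, and so satisfies $\beta$.

  For I6, we have $Z_\pi(s)\in\Ef(s)(G)$, so $s\in X[s]\subseteq
  Z_\pi(s)\subseteq X_\pi[s]$.
\end{proof}

\subsection{Completeness}

\begin{theorem}\label{th:complete}
  Every $CLCD(\Sigma,\Gamma)$-consistent formula of $\acro{CLCD}^+$ holds
  at some state of a countable $(\Sigma,\Gamma)$-model.
\end{theorem}

The proof passes through a finite structure of types. Fix a formula
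$\phi_0$. Let $cl$ be the least subformula-closed set such that:
\begin{itemize}
\item it contains $\phi_0$, the formulas in $\Gamma$, and all dependence atoms;
\item with $[N]\psi$ it contains $[\emptyset]\neg\psi$;
\item with $[G]\psi$ it contains $X\psi$ for every mode $X$.
\end{itemize}
For fixed $N$, its cardinality is linear in the size of $\phi_0$ and
$\Gamma$.

A \emph{type} is a set $\tau\subseteq cl$ which, read as a truth
assignment, respects the Boolean connectives and satisfies $\Gamma$, I1,
I2, I6 and the following:
\begin{description}
\item[T1] if $X\psi\in\tau$ for a mode $X$, then $\psi\in\tau$;
\item[T2] if $[N]\psi\in cl\setminus\tau$, then $[\emptyset]\neg\psi\in\tau$;
\item[T3] if $[G']\psi\in\tau$, $G'\subseteq G$, and $\Sigma$ contains
  $[G]\phi\to X\phi$, then $X\psi\in\tau$.
\end{description}
Put $A^\tau=\{k:(A\dep k)\in\tau\}$ and $\emptyset^\tau=\emptyset$. By I1,
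the map $A\mapsto A^\tau$ is a closure operator on $J$.

Suppose we are given a set $T$ of types, with an equivalence relation
$\equiv_H$ on $T$ for each non-empty $H\subseteq N$. Write
$\tau\approx_B\tau'$ if
\begin{itemize}
\item $B^\tau=B$,
\item $\tau$ and $\tau'$ contain the same basic $B$-formulas, and
\item $\tau\equiv_H\tau'$ whenever $c_H\in B$.
\end{itemize}
In this case each subset of $B$ has the same closure in $\tau$ as in
$\tau'$. So $\approx_B$ is symmetric. Since intersections of closed sets are
closed, we also have
\begin{equation}\label{eq:comp}
  \tau\approx_B\tau'\approx_{B'}\tau'' \quad\text{implies}\quad
  \tau\approx_{B\cap B'}\tau''.
\end{equation}
If $\tau\approx_B\tau'$ and $o\in B$, then $B=J$ and $\tau=\tau'$.

An \emph{$H$-step} with \emph{label} $B$ is a pair $\tau\approx_B\tau'$ in
$T$ with $B=\{i\}^\tau$ for some $i\in H$. Steps can be reversed, and by I2
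the label of an $H$-step contains $c_H$.

The \emph{commitments} of $\tau$ are the formulas $[G]\psi\in\tau$ and the
sufficiency principles in $\Sigma$. Each has a coalition. A \emph{plan} for
$\tau$ is a set $P$ of commitments that have pairwise disjoint coalitions and
include all those whose coalition is empty. For a plan $P$:
\begin{itemize}
\item $G_P$ is the union of its coalitions;
\item $A_P$ is the union of the sets $|X_\pi|$ for principles $\pi\in P$;
\item $\psi_P$ is the conjunction of all $\psi$ with $[G]\psi\in P$ and all
  $\delta_\pi$ with $\pi\in P$.
\end{itemize}
A \emph{result} of $P$ is a type $\tau'\in T$ that satisfies $\psi_P$ and has
$\tau\approx_B\tau'$ for $B=(A_P)^\tau$.

\begin{definition}[Quasimodel]
  The structure $(T,(\equiv_H)_H)$ is a \emph{quasimodel} if the following
  hold for all $\tau\in T$.
  \begin{description}
  \item[Q1] If $\tau\equiv_H\tau'$, then a sequence of $H$-steps leads from
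    $\tau$ to $\tau'$.
  \item[Q2] If $X$ is a mode and $X\psi\in cl\setminus\tau$, then some
    $\tau'\in T$ has $\psi\notin\tau'$ and $\tau\approx_B\tau'$ for
    $B=|X|^\tau$.
  \item[Q3] If $k\notin\{c_H\}^\tau$, then $k\notin\{i\}^{\tau'}$ for some
    $\tau'\equiv_H\tau$ and some $i\in H$.
  \item[Q4] Every plan $P$ for $\tau$ has a result. If $[G]\chi\in
    cl\setminus\tau$ and $G_P\subseteq G$, it has a result that does not
    contain $\chi$.
  \end{description}
\end{definition}

\begin{lemma}\label{lem:quasi}
  If $\phi_0$ is consistent, it belongs to a type in some quasimodel.
\end{lemma}
\begin{proof}
  Let $\hat\tau$ be the conjunction of the formulas in $\tau$ and the
  negations of those in $cl\setminus\tau$. Let $T$ consist of the types for
  which $\hat\tau$ is consistent. Every maximal consistent set meets $cl$ in
  a type. So $\vdash\bigvee_{\tau\in T}\hat\tau$, and some member of $T$
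  contains $\phi_0$.

  Let $\equiv_H$ be the equivalence relation generated by the pairs
  $(\tau,\tau')$ for which $\hat\tau\wedge\neg K_i\neg\hat\tau'$ is consistent
  for some $i\in H$. Put
  $\varepsilon_{\tau,H}=\bigvee_{\tau'\equiv_H\tau}\hat\tau'$. Then
  $\vdash\varepsilon_{\tau,H}\to E_H\varepsilon_{\tau,H}$, and RC gives
  $\vdash\hat\tau\to C_H\varepsilon_{\tau,H}$.

  For $B=B^\tau$, let $\beta_{\tau,B}$ be the conjunction of the basic
  $B$-formulas in $\tau$, the negations of those in $cl\setminus\tau$, and
  $C_H\varepsilon_{\tau,H}$ for all $c_H\in B$. This is a $B$-formula, and
  $\hat\tau$ provably implies it. If $\hat\tau'\wedge\beta_{\tau,B}$ is
  consistent, then $\tau\approx_B\tau'$.

  Let $X$ be a mode and $B=|X|^\tau$. By I4, $\vdash\hat\tau\to
  X\beta_{\tau,B}$. So if $\hat\tau\wedge\neg X\neg\theta$ is consistent, then
  so is $\beta_{\tau,B}\wedge\theta$. In that case there is $\tau'\in T$ such
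  that $\tau\approx_B\tau'$ and $\hat\tau'\wedge\theta$ is consistent. We use
  this three times.
  \begin{itemize}
  \item Taking $X=K_i$ and $\theta$ the description of a type, each
    generating pair of $\equiv_H$ is an $H$-step. This gives Q1.
  \item Taking $\theta=\neg\psi$ gives Q2.
  \item Taking $X=C_H$ and $\theta=\neg\bigwedge_{i\in H}(i\dep k)$ gives Q3,
    by I3.
  \end{itemize}

  Finally, let $P$ be a plan for $\tau$ and $B=(A_P)^\tau$. Apply I5 to the
  principles in $P$, or G2 if there are none, and add the remaining
  commitments by G5. This gives
  \[\vdash\hat\tau\to[G_P](\beta_{\tau,B}\wedge\psi_P).\]
  By G1, $\beta_{\tau,B}\wedge\psi_P$ is consistent. If it provably implies
  $\chi$ and $G_P\subseteq G$, then $\vdash\hat\tau\to[G]\chi$. Both parts of
  Q4 follow.
\end{proof}

We now turn types into states. A state will be a tuple that names one class
for each index. For $s,t\in\mathbb{N}^J$, let $\ag(s,t)=\{k:s_k=t_k\}$. The
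main task is to make sure that tuples which name the same common knowledge
class really are connected, without violating a dependence atom.

\begin{lemma}\label{lem:tuples}
  For every quasimodel and every type in it, there are
  $S\subseteq\mathbb{N}^J$ and $f:S\to T$, with that type in the range of $f$,
  such that for all $s,t\in S$:
  \begin{enumerate}
  \item[(a)] $f(s)\approx_{\ag(s,t)}f(t)$;
  \item[(b)] if $f(s)\approx_B\tau'$, then some $u\in S$ has $f(u)=\tau'$ and
    $\ag(s,u)=B$;
  \item[(c)] if $c_H\in\ag(s,t)$, then there is a finite sequence in $S$ from
    $s$ to $t$ in which consecutive tuples agree on some agent in $H$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Start with a single tuple of the given type. We show that a finite
  $(S,f)$ satisfying (a) has a finite extension satisfying (a) that meets any
  one given demand of form (b) or (c). A demand stays met once it is met.
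  Treating all demands in a fair order and taking the union then proves the
  lemma.

  \emph{Demand (b).} If $o\in B$, take $u=s$. Otherwise let $u$ agree with
  $s$ on $B$ and have fresh values elsewhere. For every old tuple $w$ we have
  $\ag(u,w)=B\cap\ag(s,w)$, so (a) follows from (\ref{eq:comp}).

  \emph{Demand (c).} Assume $s\ne t$, and let $F=\{c_H\}^{f(s)}$. By (a),
  $F\subseteq\ag(s,t)$, $o \notin F$ and $f(s)\equiv_Hf(t)$. Each $H$-step
  preserves the closure of $\{c_H\}$, and its label is a closed set containing
  $c_H$. So along any sequence of $H$-steps from $f(s)$, all labels include
  $F$.

  By Q3, for each $k\notin F$ some type $\tau'\equiv_Hf(s)$ has an $H$-step to
  itself whose label omits $k$. By Q1, there is therefore a sequence of
  $H$-steps from $f(s)$ to $f(s)$ whose labels have intersection exactly $F$.
  Call it a \emph{tour}. Choose a sequence of $H$-steps
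  \[f(s)=\tau_0\approx_{B_1}\tau_1\approx_{B_2}\cdots\approx_{B_n}\tau_n=f(t)\]
  that begins with three tours. Steps whose label contains $o$ are loops with
  label $J$, and we omit them. Write $B_{l,m}=B_{l+1}\cap\dots\cap B_m$, with
  $B_{m,m}=J$.

  We define tuples $u_0,\dots,u_n$ one coordinate at a time. For $k\in J$, cut
  the list $0,\dots,n$ between $m-1$ and $m$ whenever $k\notin B_m$. Give
  coordinate $k$ the value $s_k$ on the first interval, the value $t_k$ on the
  last, and a separate fresh value on each other interval. There is no cut
  only if $k\in F$, and then $s_k=t_k$. So $u_0=s$ and $u_n=t$. The other tuples
  are new and distinct, by their coordinate $o$. Put $f(u_m)=\tau_m$. The
  sequence meets the demand.

  It remains to check (a). For $l<m$ and for old $w$,
  \begin{align*}
    \ag(u_l,u_m)&=B_{l,m}\ \cup\ \bigl(B_{0,l}\cap\ag(s,t)\cap B_{m,n}\bigr),\\
    \ag(u_m,w)&=\bigl(B_{0,m}\cap\ag(s,w)\bigr)\ \cup\
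    \bigl(B_{m,n}\cap\ag(t,w)\bigr).
  \end{align*}
  By (\ref{eq:comp}), the two types concerned are related by $\approx_B$ when
  $B$ is either term of the union. So it suffices to show that one term
  includes the other.

  In the first line, the positions $l$ and $m$ split at most two of the three
  tours. Hence one of $B_{0,l}$, $B_{l,m}$, $B_{m,n}$ equals $F$. So one term
  equals $F$, and the other includes $F$.

  In the second line, one of $B_{0,m}$, $B_{m,n}$ equals $F$, and the other
  includes $F$. The claim follows because $F\cap\ag(s,w)=F\cap\ag(t,w)$.
\end{proof}

\begin{lemma}\label{lem:model}
  If $\phi_0$ belongs to a type in a quasimodel, it holds at some state of a
  countable $(\Sigma,\Gamma)$-model.
\end{lemma}
\begin{proof}
  Take $S$ and $f$ from Lemma~\ref{lem:tuples}. Let $s\sim_it$ iff $s_i=t_i$,
  and let $p$ be true at $s$ iff $p\in f(s)$.

  For every index $k$, the relation $\sim_k$ is agreement on $k$. Indeed,
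  $\ag(s,t)$ is closed in $f(s)$. So by I2, agreement on $o$ implies equality,
  and agreement on some $i\in H$ implies agreement on $c_H$. Property (c)
  gives the converse for $c_H$.

  It follows that $A\dep k$ is true at $s$ iff it belongs to $f(s)$. If it
  belongs, use (a). If it does not, apply (b) with $\tau'=f(s)$ and
  $B=A^{f(s)}$.

  Give each commitment of $f(s)$ a \emph{target}: $\{t:\psi\in f(t)\}$ for a
  formula $[G]\psi$, and $Z_\pi(s)$ for a principle $\pi$. For a plan $P$, let
  $Z_P(s)$ be the intersection of its targets, or $S$ if $P$ is empty. By (b),
  every result of $P$ is the type of a state in $Z_P(s)$. So $Z_P(s) \ne
  \emptyset$ by Q4. Let $P_0$ be the least plan and $O(s)=Z_{P_0}(s)$, so that
  every $Z_P(s)$ is a subset of $O(s)$. Define
  \[Z\in\Ef(s)(G)\quad\text{iff}\quad
  \begin{cases}
    Z\supseteq Z_P(s)\text{ for some plan $P$ with }G_P\subseteq G, & G\ne N,\\
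    Z\cap O(s)\ne\emptyset, & G=N.
  \end{cases}\]

  \emph{True playability.} E1, E2 and E4 are clear. The family
  $\Ef(s)(\emptyset)$ consists of the supersets of $O(s)$. This gives E3, E6,
  and E5 for the pair $N,\emptyset$. For disjoint $G,G'\ne N$, the union $P$ of
  two witnessing plans is a plan, and $Z_P(s)\in\Ef(s)(G\cup G')$ in both cases
  of the definition. This gives the rest of E5.

  \emph{The principles.} Adding any one commitment to $P_0$ gives a plan. So
  the coalition of each commitment is effective for its target. In particular,
  the sufficiency principles are valid.

  Let $[G]\phi\to X\phi$ be in $\Sigma$, so that $G\ne N$. It suffices to show
  that $X[s]$ lies in the target of each commitment whose coalition is a
  subset of $G$. For a principle this holds because I6 is true at all states.
  For a formula $[G']\psi$, T3 gives $X\psi\in f(s)$. By (a) and T1, $\psi\in
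  f(t)$ for all $t\in X[s]$.

  \emph{Truth.} We show by induction that a formula in $cl$ is true at $s$ iff
  it belongs to $f(s)$. Atoms have been dealt with, and the Boolean cases are
  clear.
  \begin{description}
  \item[Case $X\psi$.] If $X\psi\in f(s)$, use (a) and T1. Otherwise use Q2
    and (b).
  \item[Case {$[G]\psi$}.] If $[G]\psi\in f(s)$, it is a commitment whose
    target is the truth set of $\psi$. Suppose $[G]\psi\notin f(s)$. If $G\ne
    N$, then by Q4 each $Z_P(s)$ with $G_P\subseteq G$ contains a state where
    $\psi$ fails. If $G=N$, then by T2 $\psi$ fails throughout $O(s)$.
  \end{description}
  Hence $\Gamma$ is true everywhere and $\phi_0$ is true somewhere.
\end{proof}

Lemmas~\ref{lem:quasi} and~\ref{lem:model} prove Theorem~\ref{th:complete}.

\begin{corollary}\label{cor:complete}
  Let $\Sigma$ be introspective and $\Gamma$ finite. A formula of
  $\acro{CLCD}^+$, and in particular of \acro{CLCD}, is derivable in
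  $CLCD(\Sigma,\Gamma)$ iff it is true throughout all
  $(\Sigma,\Gamma)$-models.
\end{corollary}

\begin{corollary}\label{cor:exp}
  For fixed $N$ and introspective $\Sigma$, satisfiability of $\phi_0$ in a
  $(\Sigma,\Gamma)$-model is decidable in time exponential in the size of
  $\phi_0$ and $\Gamma$.
\end{corollary}
\begin{proof}
  By Lemmas~\ref{lem:sound}, \ref{lem:quasi} and~\ref{lem:model}, we must
  decide whether $\phi_0$ occurs in a quasimodel. We use elimination, as in
  \cite{pratt}. Begin with all types and with every $\equiv_H$ universal. Repeat
  two operations until nothing changes: delete a type that violates one of
  Q2--Q4, and replace $\equiv_H$ by connectivity under the current $H$-steps.
  The second operation can only refine $\equiv_H$.

  The final structure is a quasimodel. Enlarging $T$ and the relations
  $\equiv_H$ preserves all witnesses and steps. So every quasimodel stays
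  included in the current structure throughout. There are exponentially many
  types, pairs of types and plans, which bounds both the number of rounds and
  their cost.
\end{proof}

\section{Non-Axiomatisability with Mutual Knowledge}
\label{sec:neg}

The previous section excluded mutual knowledge as a precondition, and
knowledge as the goal in a necessity principle. We now show that neither
restriction can simply be dropped.

\begin{theorem}\label{th:hard}
  Let $G,H\subseteq N$ with $|G|\ge26$, and let $\pi$ be either of the schemes
  \[E_G\phi\to[H]E_G\phi,\qquad [N]E_G\phi\to E_G\phi.\]
  The set of \acro{CLC} formulas valid on all $\pi$-frames is $\Pi^1_1$-hard.
  The set of those valid on all finite $\pi$-frames is not recursively
  enumerable.
\end{theorem}

Assume $\{1,\dots,26\}\subseteq G$. Call two states \emph{adjacent} if some
agent in $G$ relates them, so that $E_G[s]$ is the set of states adjacent to
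$s$. Each scheme provides a sequence of outcomes along which these sets are
nested. We make the sequence cycle through four sorts of state. This forces its
members to have essentially the same neighbours, and they then act together as
one point of a grid.

\subsection{The Grid Frame}

Let $e_1,e_2$ be the unit vectors of $\Z^2$, and let $V=\{-1,0,1\}^2$. A
\emph{flag} is a pair $(x,d)$ with $x\in\Z^2$ and $d\in\{\pm e_1,\pm e_2\}$. It
lies on the segment from $x$ to $x+d$, and \emph{borders} the two unit squares
that have this segment as a side. Its \emph{kind} is $x\bmod3$, and its
\emph{sort} is $(x\bmod3,\,d)$. Flags $(x,d)$ and $(y,d')$ are \emph{close} if
$y-x\in V$. There are 36 sorts, and each flag is close to exactly one flag of
each sort.

The states of the \emph{grid frame} are the flags. Its relations are reflexive,
and relate distinct flags as follows.
\begin{itemize}
\item Give the unit square with lower left corner $(m,n)$ the colour
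  $1+((m+n)\bmod3)$. Agent $i\in\{1,2,3\}$ relates the eight flags that border a
  square of colour $i$. This defines an equivalence relation, because the two
  squares bordered by a flag have different colours. These three agents relate
  each flag to 13 others.
\item Agent 4 pairs $(x,d)$ with $(x,-d)$. Agent 5 pairs $(x,d)$ with $(x-d,-d)$.
  These pairs lie on distinct collinear segments, so they border no common
  square.
\item All pairs related so far are close, and each flag has $35-13-2=20$ close
  flags not yet related to it. The relations are invariant under translation by
  $3\Z^2$, so the missing pairs define a 20-regular simple graph on the sorts. By
  Vizing's theorem \cite{vizing}, a simple graph of maximum degree 20 has a
  proper edge colouring with 21 colours. Fix one with colours $6,\dots,26$. Agent
  $i$ pairs two close flags if their sorts are joined by an edge of colour $i$.
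\item All other agents have the identity relation.
\end{itemize}
Thus two flags are adjacent iff they are close.

Let $d^+$ be $d$ rotated anticlockwise by a right angle, and extend this notation
to flags and sorts. At a flag $s$, let every coalition be effective for exactly
the sets containing $s^+$. This function is truly playable. Since
$E_G[s^+]=E_G[s]$, the grid frame validates both schemes.

For distinct sorts $\sigma,\rho$, let $A(\sigma,\rho)$ be the non-empty set of
agents that relate close flags of these sorts. Call $i$ \emph{active} for $\sigma$
if $i\in A(\sigma,\rho)$ for some $\rho\ne\sigma$. We need two facts.
\begin{description}
\item[F1] If two flags lie on different sides of a square of colour $i$, then
  their sorts are distinct and $A(\sigma,\rho)=\{i\}$. Indeed, they border no
  other common square, and agents $i\ge4$ relate no such pair.
\item[F2] If $i$ is active for $\sigma$, then $A(\sigma,\rho)=\{i\}$ for some
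  $\rho\ne\sigma$. For $i\le3$ this follows from F1. For $i\ge4$, a pair of
  distinct flags related by $i$ is related by no other agent.
\end{description}

\subsection{Enforcing a Grid}

Use an atom for each sort, and write a kind as the disjunction of its four sorts.
Let $\mathit{Grid}$ be the conjunction of the following, over all sorts
$\sigma\ne\rho$ and all $i\in G$:
\begin{description}
\item[S1] exactly one sort is true;
\item[S2] $\sigma\to K_i\neg\rho$, if $i\notin A(\sigma,\rho)$;
\item[S3] $\sigma\to\neg K_i\neg\rho$, if $i\in A(\sigma,\rho)$;
\item[S4] $\sigma\to[\emptyset]\sigma^+$.
\end{description}
With the obvious valuation, $\mathit{Grid}$ is true throughout the grid frame.

Now take any model on a $\pi$-frame, and a state $w_0$ that satisfies
$C_G\mathit{Grid}$. We work inside $W=C_G[w_0]$, where each state has a sort and a
kind. Call $s$ and $t$ \emph{linked} if $s\sim_it$ for some $i$ that is active for
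the sort of $s$. By S2, this relation is symmetric, and adjacent states of
different sorts are linked. It is reflexive because agent 4 is always active. Let
$L(s)$ be the set of states linked to $s$.

\begin{lemma}\label{lem:twins}
  Let $s\in W$ have kind $\kappa$. For each direction $d$ there is a state $s^d\in
  W$ of sort $(\kappa,d)$ with $L(s^d)=L(s)$.
\end{lemma}
\begin{proof}
  Let $t\in W$ have sort $\sigma$. Under the first scheme, Lemma~\ref{lem:corr},
  S4, E5 and E1 give a state $t'$ satisfying $\sigma^+$ with $E_G[t']\subseteq
  E_G[t]$. Under the second scheme, let $t'$ be any possible outcome at $t$. It
  satisfies $\sigma^+$. If $p$ is given the truth set $E_G[t']$, then $[N]E_Gp$
  holds at $t$, so $E_G[t]\subseteq E_G[t']$. In both cases $t'$ is adjacent to
  $t$, and so lies in $W$.

  Iterating, we get states $s=s_0,s_1,\dots$ of sorts $\sigma_0,\sigma_1,\dots$, with
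  $\sigma_{j+1}=\sigma_j^+$. The sets $E_G[s_j]$ either decrease throughout or
  increase throughout.

  The states $s_j$ and $s_{j+4}$ have the same sort. Name them $t$ and $t'$ so that
  $E_G[t']\subseteq E_G[t]$, and let $i$ be active for $\sigma_j$. By F2 and S3,
  there is $u\sim_it'$ of a sort $\rho$ with $A(\sigma_j,\rho)=\{i\}$. This state is
  adjacent to $t$, so $u\sim_it$ by S2. Hence $t\sim_it'$. It follows that
  $L(s_j)$ depends only on $j\bmod4$.

  Now let $u\in L(s_j)$. We show that $u\in L(s_l)$ for every $l$. Suppose first
  that the sort of $u$ is not $\sigma_l$. After adding multiples of 4 to $j$ or
  $l$, we may assume $E_G[s_j]\subseteq E_G[s_l]$. Then $u$ is adjacent to $s_l$, and
  hence linked to it. Suppose next that $u$ has sort $\sigma_l$. By the first case,
  $u$ is linked to $s_{l+1}$, and so is $s_l$. By F1, $A(\sigma_l,\sigma_{l+1})$ is a
  singleton $\{i\}$. So $u\sim_is_{l+1}\sim_is_l$, and $u\in L(s_l)$.

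  The states $s_0,\dots,s_3$ are as required.
\end{proof}

By Lemma~\ref{lem:twins} and symmetry, $s$ and $t$ are linked iff $s^d$ and $t^{d'}$
are, for any $d$ and $d'$. For $v\in V$, write $s\to_vt$ if $s$ and $t$ are linked
and the kind of $t$ is the kind of $s$ plus $v$.

\begin{lemma}\label{lem:compose}
  If $v,v',v+v'\in V$ and $s\to_vt\to_{v'}u$, then $s\to_{v+v'}u$.
\end{lemma}
\begin{proof}
  Choose $x\in\Z^2$ whose residue is the kind of $s$. The points $x$, $x+v$ and
  $x+v+v'$ are corners of a common unit square. Let $i$ be its colour. Choose a flag
  $(x+v,d')$ bordering this square. Each corner lies on two sides, so there are
  flags $(x,d)$ and $(x+v+v',d'')$ bordering the square, each on a different side
  from $(x+v,d')$. The state $t^{d'}$ is linked to $s^d$ and to $u^{d''}$. By F1 and
  S2, $s^d\sim_it^{d'}\sim_iu^{d''}$. So $s^d$ is linked to $u^{d''}$, and $s$ is
  linked to $u$.
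\end{proof}

The converse of $\to_v$ is $\to_{-v}$, and by S3 every state has a $\to_v$-successor.
By Lemma~\ref{lem:compose}, $\to_0$ is therefore an equivalence relation. Call its
classes \emph{points}. By the same lemma, each $\to_v$ induces a permutation $T_v$ of
the points, with
\[T_{-v}=T_v^{-1},\qquad T_{e_1}T_{e_2}=T_{e_1+e_2}=T_{e_2}T_{e_1}.\]
For $m,n\in\Z$, let $g(m,n)$ be the image of the point of $w_0$ under
$T_{e_1}^mT_{e_2}^n$.

Call a state \emph{horizontal} if its direction is $\pm e_1$. Every point contains a
horizontal state, by Lemma~\ref{lem:twins}.

\begin{lemma}\label{lem:rows}
  If $s\in g(0,n)$ is horizontal, then $C_{\{4,5\}}[s]\subseteq\bigcup_{m\in\Z}g(m,n)$.
\end{lemma}
\begin{proof}
  Agents 4 and 5 are active for every sort. Suppose one of them relates a horizontal
  state $t$ to $u$. By S2, $u$ is horizontal and $t\to_vu$ for some
  $v\in\{0,e_1,-e_1\}$. The claim follows by induction along a path.
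\end{proof}

\subsection{The Reduction}

A \emph{tiling system} is a finite non-empty set of tiles with a horizontal and a
vertical compatibility relation, $R_1$ and $R_2$. We use two known results.
\begin{itemize}
\item It is $\Sigma^1_1$-complete whether a tiling system can tile $\mathbb{N}^2$ with
  a given tile $a_0$ occurring infinitely often in the bottom row \cite{harel}.
\item The set of tiling systems that can tile $\Z^2$ periodically in both directions
  is recursively enumerable but undecidable \cite{gk}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
  For $v\in V$, put
  \[\nx_v\phi=\bigwedge_{\kappa}\bigl(\kappa\to E_G((\kappa+v)\to\phi)\bigr),\]
  where $\kappa$ ranges over kinds. Use an atom for each tile and four more atoms
  $q,b,r,\ell$. Call these atoms \emph{marks}. Let $\mathit{hor}$ be the disjunction of
  the horizontal sorts. Consider the formulas:
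  \begin{description}
  \item[M1] exactly one tile is true, and $p\to\nx_0p$ for each mark $p$;
  \item[M2] $q\wedge a\to\nx_{e_j}\bigl(q\wedge\bigvee_{aR_ja'}a'\bigr)$, for each tile
    $a$ and $j=1,2$;
  \item[M3] $b\to\nx_{e_1}b$, \quad $b\wedge r\to a_0$, \quad $r\to\nx_{-e_2}r$;
  \item[M4] $\ell\to\nx_{-e_1}\ell\wedge\nx_{e_1+e_2}\ell$;
  \item[M5] $\mathit{hor}\to\neg C_{\{4,5\}}(r\to\ell)$.
  \end{description}
  Let $\Phi=q\wedge b\wedge\ell\wedge C_G(\mathit{Grid}\wedge\mathrm{M1}\wedge
  \dots\wedge\mathrm{M5})$. We claim that $\Phi$ is satisfiable on a $\pi$-frame iff a
  recurring tiling exists.

  Suppose such a tiling is given. On the grid frame, mark the flags based at $(m,n)$
  as follows. They get the tile at $(m,n)$, or $a_0$ outside $\mathbb{N}^2$. They get
  $q$ iff $m,n\ge0$, and $b$ iff $m\ge0$ and $n=0$. They get $r$ iff $m\ge0$ and the
  tile at $(m,0)$ is $a_0$. They get $\ell$ iff $m\le n$. In this frame $\nx_v$ shifts
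  the base point by $v$, so M1--M4 hold. Agents 4 and 5 connect all horizontal flags
  of a row, so M5 holds because $a_0$ recurs. Thus $\Phi$ is true at the flags based
  at the origin.

  Conversely, suppose $\Phi$ holds at a state $w_0$ of a model on a $\pi$-frame, and
  define $g$ as above. By M1, marks are constant on points. By M2, the tiles at
  $g(m,n)$ for $m,n\ge0$ form a tiling. Fix $n\ge0$. By M5 and Lemma~\ref{lem:rows},
  some $g(m,n)$ satisfies $r\wedge\neg\ell$. By M4, $\ell$ holds at $g(m',n)$ for all
  $m'\le n$. So $m>n$. By M3, $g(m,0)$ satisfies $r$ and $b$, and hence $a_0$. As $n$
  was arbitrary, $a_0$ recurs. This proves the claim, and with it $\Pi^1_1$-hardness.

  For finite frames, use $\Phi'=C_G(q\wedge\mathit{Grid}\wedge\mathrm{M1}\wedge
  \mathrm{M2})$. In a finite model, $T_{e_1}$ and $T_{e_2}$ have finite order, so $g$
  gives a periodic tiling. Conversely, given a tiling with period $k$ in both
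  directions, mark the grid frame with it and with $q$ everywhere, and factor by the
  translations in $3k\Z^2$. The quotient is finite and satisfies $\Phi'$. It still has
  $E_G[s^+]=E_G[s]$, so it is a $\pi$-frame. Hence $\neg\Phi'$ is valid on finite
  $\pi$-frames iff there is no periodic tiling, and this condition is not recursively
  enumerable.
\end{proof}

\begin{corollary}
  If $|G|\ge26$, no proof system with a recursively enumerable set of theorems proves
  exactly those \acro{CLC} formulas that are valid on the frames of
  $E_G\phi\to[G]E_G\phi$. This remains so if proofs may use a larger language, and it
  also holds for the finite frames of the scheme.
\end{corollary}

\section{Conclusions}
\label{sec:concl}

Sufficiency principles whose preconditions are individual, distributed or common
knowledge can be combined freely with each other and with principles
$[G]\phi\to Y\phi$. The resulting logics are decidable, and finitely axiomatisable with
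the help of dependence atoms. Mutual knowledge is only an abbreviation in the language,
but as a precondition it can make axiomatisation impossible. The difference is that a
cell contained in one other cell is described by a dependence atom, while a cell covered
by several others can be used to build a grid.

Three questions remain. We do not know the least group size for which
Theorem~\ref{th:hard} holds, and do not expect 26 to be optimal. We do not know whether
every introspective set has a finite axiomatisation without dependence atoms. Finally,
the models of Section~\ref{sec:pos} are in general infinite, so the finite model
property of these logics is still open.

\end{document}
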